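# Constant Entropy in Exponential Families and a Lower Bound for Lq-Likelihood Scalar-on-Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust scalar-on-tensor (RSoT) regression replaces the log-likelihood by an Lq-likelihood with tuning parameter $\alpha$. Its consistency is known for Gaussian responses, and the extension to other exponential families was left open. This paper identifies the obstruction. We consider natural exponential families with parameter space $\mathbb R$, generated by a bounded density on $\mathbb R$ or $\mathbb Z$. We prove that the Gaussian is the only such family with constant Shannon entropy. The same holds for the Rényi entropy of order $1+\alpha$ when $\alpha>0$ is irrational or an integer. It holds for every $\alpha>0$ if the family is discrete, infinitely divisible or supported in a half-line, or if its moment generating function has a simple zero. Near these values of $\alpha$, and near zero, RSoT has error at least $c\alpha-O_P(N^{-1/2})$ in every non-Gaussian family, even without outliers. This bound holds for almost every choice of the true factor matrices, when the inputs have fixed dimensions, are bounded and have a nonnegative entry that is not identically zero.

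**Keywords:** Lq-likelihood, Scalar-on-tensor regression, Rényi entropy, Characterization of the normal law.

## 1 Introduction

Images and profiles are often used to predict counts, binary outcomes and other non-Gaussian responses. Zhou et al. (2013) modeled such data by a generalized linear model with a low-rank coefficient tensor. To protect the fit against outliers, Konyar, Reisi Gahrooei and Zhang proposed the RSoT estimator, which maximizes the Lq-likelihood of this model. They proved consistency for Gaussian responses, obtained a normal limit, and named the theory for other exponential families as a future direction.

It is known that the Lq-likelihood can be biased. Ferrari and Yang (2010) found the limit $\theta_0/q$, where $q=1-\alpha$, for exponential families without a carrier factor. Ferrari and La Vecchia (2012) removed the bias by reparametrization in families closed under powers. Qin and Priebe (2017) subtracted a correction term, which gives the density power divergence estimator of Basu et al. (1998). They noted that the term is constant for location parameters, so that no correction is needed there. These works do not determine which families need no correction. As Section 3 shows, this amounts to asking when a Rényi entropy is constant along an exponential family.

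In the literature on characterizations, Ferguson (1962) determined the exponential families that are location families. Among natural exponential families only the Gaussian qualifies. Letac et al. (2018) and Piccioni et al. (2020) reached the same conclusion assuming only that one quantile moves as in a location family. Their conditions reduce to linear convolution equations, whereas constant entropy is a nonlinear condition. For $\alpha=1$, it is the real-line form of the equation between convolution and square that Benoist (2024) studied on finite abelian groups, where it has many complex solutions.

This paper proves that constant entropy forces normality, apart from a class of fractional orders that we describe explicitly and leave open. No smoothness, unimodality or log-concavity is assumed. The main cases are the Shannon entropy and the irrational orders, where the condition is not an ordinary convolution equation. We then derive a lower bound for RSoT. For bounded inputs with a nontrivial nonnegative entry, and at almost every parameter, it shows that the Gaussian consistency theorem extends to no other family in our class at any non-exceptional $\alpha>0$.

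Section 2 fixes notation, and Section 3 reviews RSoT. Section 4 states the characterization, and Section 5 the lower bound. Sections 6 and 7 discuss the scope of the results and conclude. All proofs are in the Supplementary Materials at the end.

## 2 Notation and Exponential Families

Tensors are written with calligraphic letters, and $\|\cdot\|$ is the Frobenius norm. We write $[[\boldsymbol U_1,\dots,\boldsymbol U_m]]$ for the CP tensor with factor matrices $\boldsymbol U_j\in\mathbb R^{I_j\times R}$. The dimensions and the rank are fixed.

Let $\lambda$ be Lebesgue measure on $\mathbb R$ or counting measure on $\mathbb Z$. **Throughout**, $d$ is a bounded probability density with respect to $\lambda$, not a point mass, and
$$L(z)=\int e^{zy}d(y)\,\lambda(dy)$$
is finite for all real $z$. The last condition is what a canonical link with an unrestricted linear predictor requires. It makes $L$ entire. For real $\theta$, put
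$$b=\log L,\qquad V=b'',\qquad f_\theta(y)=d(y)e^{\theta y-b(\theta)}.$$
The family is *Gaussian* if $d$ is a normal density.

For $\alpha\ge0$, let $s=1+\alpha$ and
$$\ell_\alpha(t)=\frac{t^\alpha-1}{\alpha},\quad \ell_0(t)=\log t,\quad \eta(t)=t\,\ell_\alpha(t),\quad J_\alpha(\theta)=\int\eta(f_\theta)\,d\lambda ,$$
with $\eta(0)=0$. The Shannon entropy of $f_\theta$ is $-J_0(\theta)$. For $\alpha>0$, its Rényi entropy of order $s$ is $-\alpha^{-1}\log(1+\alpha J_\alpha(\theta))$.

By the Cauchy–Schwarz inequality, $\sqrt d$ has all exponential moments. Hence so do $d^s$ and all $d\,|\log d|^j$, and the functions
$$L_s(z)=\int d(y)^se^{szy}\lambda(dy),\qquad M(z)=\int d(y)\log d(y)\,e^{zy}\lambda(dy)$$
are entire. We have
$$1+\alpha J_\alpha=\frac{L_s}{L^s},\qquad J_0(\theta)=\frac{M(\theta)+\theta L'(\theta)}{L(\theta)}-b(\theta). \tag{1}$$
Thus $J_\alpha$ is real analytic. If it is constant on an interval, it is constant on $\mathbb R$.

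## 3 Review of Robust Scalar-on-Tensor Regression

Let $(\mathcal X_i,y_i)$, $i\le N$, be i.i.d., where $y_i$ given $\mathcal X_i$ has density $f_{\langle\mathcal X_i,\mathcal B_0\rangle}$. As in the asymptotic analysis of Konyar et al., there are no outliers and the intercept is omitted. RSoT maximizes
$$Q_{N,\alpha}(\mathcal B)=\frac1N\sum_{i=1}^N\ell_\alpha\big(f_{\langle\mathcal X_i,\mathcal B\rangle}(y_i)\big)$$
over tensors of rank at most $R$. We call $\hat{\mathcal B}$ *stationary* if $t\mapsto Q_{N,\alpha}(t\hat{\mathcal B})$ has zero derivative at $t=1$. Scaling preserves the rank constraint. Therefore every local maximizer is stationary, and so is every critical point in the factor matrices.

The derivative of $\ell_\alpha(f_\theta(y))$ in $\theta$ is $f_\theta(y)^\alpha(y-b'(\theta))$. The identities $t^s=t+\alpha\eta(t)$ and $t\eta'(t)=s\eta(t)+t$ give
$$\mathbf E_\theta\big[f_\theta(y)^\alpha(y-b'(\theta))\big]=\alpha\int\eta(f_\theta)(y-b'(\theta))\,d\lambda=\frac{\alpha}{s}J_\alpha'(\theta). \tag{2}$$
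For fixed $\alpha>0$, the estimating equation is thus unbiased exactly when the Rényi entropy is constant. As $\alpha\to0$, its leading bias term is governed by the Shannon entropy.

## 4 Families of Constant Entropy

We call $\alpha$ *exceptional* for the family if **all** of the following hold:

1. $\alpha$ is a non-integer rational number, with reduced denominator $k$;
2. $\lambda$ is Lebesgue measure and $\inf V>0$;
3. $L$ has at least one complex zero, and the multiplicity of every zero is divisible by $k$.

**Theorem 1.** *Under the assumptions of Section 2, let $\alpha\ge0$ be non-exceptional. Then $J_\alpha$ is constant if and only if the family is Gaussian.*

Zero, the positive integers and the irrational numbers are never exceptional. A family has no exceptional values at all in each of the following cases:

- It is discrete.
- It is infinitely divisible, since $L$ then has no zeros by the Lévy–Khintchine formula.
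- Its support is bounded on one side, since $b'$ is then bounded on that side and $\inf V=0$.
- $L$ has a simple zero.

For any other family, the exceptional values lie in $j^{-1}\mathbb Z$ for some integer $j$. Of the six values $4\cdot2^{-k/2}$, $k=2,\dots,7$, in the simulations of Konyar et al., only $1/2$ can be exceptional for any family.

For Shannon and irrational orders, analytic continuation shows that $L$ has no zeros. If $L$ had finite order, the theorem of Marcinkiewicz (1939) would finish the proof. The difficulty is that no growth condition is available. Indeed, a family can have unbounded variance and bounded entropy if its mass lies on many thin spikes.

We exclude this by evaluating one integral in two ways. On the Fourier side, a count of sums of peaks makes the integral negative. On the response side, a pointwise inequality makes it nonnegative on average. The rescaling step follows an idea of Zalcman (1975). The principle that a zero-free transform and a large variance give approximate normality is due to Michelen and Sahasrabudhe (2019); see also Eremenko and Fryntov (2021). We prove the version needed here. Integer orders are treated by a separate positivity argument.

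## 5 Asymptotic Analysis Beyond the Gaussian Assumption

**Theorem 2.** *Consider the model of Section 3 with a non-Gaussian family. Assume that $\mathcal X$ is bounded and that one of its entries is nonnegative and not almost surely zero. Let $\alpha_*\ge0$ be non-exceptional.*

*For Lebesgue-almost every $(\boldsymbol U_1,\dots,\boldsymbol U_m)$, with $\mathcal B_0=[[\boldsymbol U_1,\dots,\boldsymbol U_m]]$, there are $c>0$, a neighborhood $\mathcal A$ of $\alpha_*$ in $[0,\infty)$, and random variables $\Delta_N=O_P(N^{-1/2})$ such that*
$$\|\hat{\mathcal B}-\mathcal B_0\|\ \ge\ c\,\alpha-\Delta_N$$
*simultaneously for all $\alpha\in\mathcal A$ and all stationary points $\hat{\mathcal B}$ of $Q_{N,\alpha}$.*

The condition on $\mathcal X$ holds for pixel intensities. Because the bound is simultaneous in $\alpha$, it also covers data-driven tuning. At almost every parameter, it has two consequences.

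First, RSoT is inconsistent if $\alpha$ is selected from a fixed finite grid of positive non-exceptional values. For Poisson and Bernoulli responses, this includes every finite grid of positive values.

Second, take $\alpha_*=0$, which is never exceptional. In every non-Gaussian family, a tuning sequence $\hat\alpha_N\to0$ can give a $\sqrt N$-consistent estimator only if $\hat\alpha_N=O_P(N^{-1/2})$. The weight $f_\theta(y)^{\hat\alpha_N}$ of any fixed outlier in the support then tends to one.

## 6 Discussion

We have not settled the exceptional values. Theorem 1 shows that a non-Gaussian family of constant entropy would need a fractional order and a transform that is a perfect power of an entire function with zeros. We do not know whether such a family exists.

Theorem 1 is not stable in total variation. Fix $\alpha>0$ and let $d(y)\propto e^{-y^2/2}(1+\frac12\cos\omega y)$. Expanding $(1+\frac12\cos\omega y)^s$ in a Fourier series shows that $\int f_\theta^s$ is constant up to a factor $1+O(e^{-\omega^2/(2s)})$, uniformly in $\theta$. However, the characteristic function of $d$ is near $0$ at $\omega/2$ and near $1/4$ at $\omega$. Hence $d$ stays away from all normal laws as $\omega\to\infty$. This explains why the proof uses the exact identity at complex arguments.

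Theorem 2 concerns the uncorrected criterion. Subtracting $s^{-1}\int f_\theta^s\,d\lambda$ from each summand cancels (2), as in Basu et al. (1998) and Qin and Priebe (2017).

## 7 Conclusion

Within the class of Section 2, constant Shannon entropy characterizes the Gaussian family, and so does constant Rényi entropy at every non-exceptional order. Under the conditions of Theorem 2, the uncorrected Lq-likelihood therefore has an error of at least order $\alpha$ in every other family, up to sampling fluctuations. The exceptional fractional orders and the case of vector responses remain open.

## References

Basu, A., I. R. Harris, N. L. Hjort, and M. C. Jones (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika 85*, 549–559.

Benoist, Y. (2024). Convolution and square in abelian groups I. *Experimental Mathematics 33*.

Eremenko, A. and A. Fryntov (2021). Stability in the Marcinkiewicz theorem. arXiv:2106.14078.

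Ferguson, T. S. (1962). Location and scale parameters in exponential families of distributions. *Annals of Mathematical Statistics 33*, 986–1001.

Ferrari, D. and D. La Vecchia (2012). On robust estimation via pseudo-additive information. *Biometrika 99*, 238–244.

Ferrari, D. and Y. Yang (2010). Maximum Lq-likelihood estimation. *Annals of Statistics 38*, 753–783.

Konyar, E., M. Reisi Gahrooei, and R. Zhang. Robust generalized scalar-on-tensor regression.

Letac, G., L. Mattner, and M. Piccioni (2018). The median of an exponential family and the normal law. *Statistics & Probability Letters 133*, 38–41.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift 44*, 612–618.

Michelen, M. and J. Sahasrabudhe (2019). Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

Piccioni, M., B. Kołodziejek, and G. Letac (2020). Location and scale behaviour of the quantiles of a natural exponential family. *ESAIM: Probability and Statistics 24*, 244–251.

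Qin, Y. and C. E. Priebe (2017). Robust hypothesis testing via Lq-likelihood. *Statistica Sinica 27*; arXiv:1310.7278.

Zalcman, L. (1975). A heuristic principle in complex function theory. *American Mathematical Monthly 82*, 813–817.

Zhou, H., L. Li, and H. Zhu (2013). Tensor regression with applications in neuroimaging data analysis. *Journal of the American Statistical Association 108*, 540–552.

## Supplementary Materials

In S1–S4 we assume that $J_\alpha$ is constant, and put $Z=1+\alpha J_\alpha$. We use the theorems of Montel and Hurwitz. We also use Hadamard's theorem in this form: a zero-free entire function bounded by $e^{C(1+|z|^2)}$ is the exponential of a polynomial of degree at most two.

### S1 Analytic Continuation and a Plancherel Identity

**Lemma 1.**

*(a) If $\alpha>0$, then $|L_s|=Z|L|^s$ on $\mathbb C$, and $j\alpha$ is an integer whenever $L$ has a zero of multiplicity $j$.*

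*(b) If $\alpha=0$, then $L$ has no zeros, $b$ is entire, and $M(z)=L(z)(b(z)+J_0)-zL'(z)$.*

*(c) $\lambda$ is Lebesgue measure.*

*Proof.* (a) By (1), $L_s'/L_s=sL'/L$ on $\mathbb R$, and hence on $\mathbb C$. Comparing residues shows that $sj$ is an integer. The function $\log|L_s|-s\log|L|$ has zero gradient off a discrete set, so it is constant.

(b) By (1), $L'/L$ is the derivative of the meromorphic function $(M+zL')/L$. It therefore has no residues, so $L$ has no zeros. The identity extends from $\mathbb R$ to $\mathbb C$.

(c) Suppose that $\lambda$ is counting measure. Let $a$ be the greatest common divisor of the differences of support points.

If $\alpha>0$, then $|L_s(2\pi i/(sa))|=L_s(0)=Z$. Part (a) gives $|L(2\pi i/(sa))|=1$. All differences of support points then lie in $sa\mathbb Z$. So does $a$, which is impossible because $s>1$.

If $\alpha=0$, then $L$ and $M$ have period $2\pi i$, and (b) gives $b(z+2\pi i)-b(z)=2\pi i\,b'(z)$. The left side is constant because $b'$ is periodic. Hence $V=0$, a contradiction. ∎

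Rescaling $y$, we may assume that $J_\alpha$ has the same value as for the density $e^{-\pi y^2}$. This value is $c_\alpha=(s^{-1/2}-1)/\alpha$, with $c_0=-1/2$. In particular, $Z=s^{-1/2}$. Put
$$A(t)=\eta(t)-c_\alpha t,\qquad\text{so that}\qquad\int A(f_\theta)\,dy=0. \tag{3}$$
Thus $A(t)=(t^s-s^{-1/2}t)/\alpha$ for $\alpha>0$, and $A(t)=t\log t+t/2$ for $\alpha=0$. Fix $\delta\in(0,1/2)$ and $\kappa_0>0$ such that $A(t)\le-\kappa_0t$ on $[0,\delta]$.

For $\rho,r,t\ge0$ and $a>0$, direct calculation gives
$$\int A(\rho e^{-ax^2})\,dx=\sqrt{\frac{\pi}{as}}\;\eta(\rho), \tag{4}$$
$$\eta(rt)=r^s\eta(t)+\eta(r)t, \tag{5}$$
$$\eta(t^2)-2\eta(t)=\eta(t)(t^s+t-2)\ge0. \tag{6}$$

Let $\hat f_\theta(t)=L(\theta+it)/L(\theta)$ and $\Omega(t)=t+t^2+|\eta(t)|+|\eta(t^2)|$. Since $d$ is bounded, each $f_\theta$ lies in $L^r$ for all finite $r\ge1$.

**Lemma 2.** *For every $\theta$,*
$$\int A(f_\theta^2)\,dy=\frac1{2\pi}\int A(|\hat f_\theta|^2)\,dt. \tag{7}$$
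*There are positive constants $c_1,C$, independent of $\theta$, with $c_1\le\int f_\theta^2\le1$ and $\int\Omega(f_\theta)\le C$. Moreover, $\inf V>0$.*

*Proof.* Write $f=f_\theta$ and $p=|\hat f|^2$. By Plancherel's theorem, $\int f^2=(2\pi)^{-1}\int p$. So (7) is equivalent to
$$\int\eta(f^2)\,dy=\frac1{2\pi}\int\eta(p)\,dt. \tag{8}$$

Let $\alpha>0$. The Fourier transform of $f^s$ at $st$ is $L_s(\theta+it)/L(\theta)^s$, which has modulus $Z|\hat f(t)|^s$ by Lemma 1. Since $sZ^2=1$, Plancherel's theorem gives $\int f^{2s}=(2\pi)^{-1}\int p^s$. This proves (8).

Let $\alpha=0$. By Lemma 1(b), the Fourier transform of $f\log f\in L^1\cap L^2$ is
$$\hat f(t)\big(b(\theta+it)-b(\theta)-\tfrac12\big)-t\hat f'(t).$$
Its product with $\overline{\hat f(t)}$ has real part $\frac12\{p\log p-(tp)'\}$. Integrate over $[-T,T]$, and let $T\to\infty$ along a sequence with $Tp(T)\to0$. Such a sequence exists because $p$ is integrable. Parseval's identity gives (8).

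Since $p\le1$, (8) implies $\int\eta(f^2)\le0$. Also, $\eta(t^2)\ge2t^2\log t\ge2(t^2-t)$. Hence $\int f^2\le1$ and $\int|\eta(f^2)|\le4$. By (6), the positive part of $\eta(f)$ has bounded integral. Since $\int\eta(f)=c_\alpha$, the bound on $\int\Omega(f)$ follows.

For some $C'$ and all $t\ge0$,
$$A(t)+\kappa_0t\le C't^2+\tfrac18\kappa_0|\eta(t^2)|.$$
Indeed, the left side is nonpositive on $[0,\delta]$, and the last term dominates it for large $t$. Substituting $t=f(y)$ and integrating gives $\int f^2\ge\kappa_0/(2C')$.

Finally, the Chebyshev and Cauchy–Schwarz inequalities give $3/4\le(4\sqrt{V(\theta)})^{1/2}\|f\|_2$. So $\inf V>0$. ∎

### S2 Rescaling

For a sequence $(\theta_n)$, put $\sigma_n^2=V(\theta_n)$ and $\xi=(y-b'(\theta_n))/\sigma_n$. Let $\mathbf E_n$ denote expectation under $f_{\theta_n}$, and let $K_n(x)=\log\mathbf E_ne^{x\xi}$. Then
$$K_n(0)=K_n'(0)=0,\qquad K_n''(x)=V(\theta_n+x/\sigma_n)/\sigma_n^2 .$$

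Call the sequence *tame* if, for some $C$, we have $K_n(x)\le Cx^2$ whenever $|x|\le n$. By Montel's theorem, $\mathbf E_ne^{z\xi}$ then converges locally uniformly on $\mathbb C$ along a subsequence. Along it, $\xi$ converges in law to a distribution with mean zero and variance one.

Call the sequence *flat* if $\sigma_n\to\infty$ and $K_n''\to1$ locally uniformly. In that case $K_n(x)\to x^2/2$, and $\xi$ is asymptotically standard normal. If $(\theta_n)$ is flat and $(x_n)$ is bounded, then $(\theta_n+x_n/\sigma_n)$ is flat.

**Lemma 3.** *If $V$ is unbounded, there is a tame sequence with $\sigma_n\to\infty$. If in addition $L$ has no zeros, there is a flat sequence.*

*Proof.* Start at a point where $\sigma=\sqrt V\ge n$. If some point within distance $n/\sigma$ has $\sqrt V>2\sigma$, move there, update $\sigma$, and repeat. The steps have total length at most $2$, and $V$ is bounded on compact sets. So the process stops at some $\theta_n$. There $K_n''\le4$ on $[-n,n]$, so the sequence is tame.

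If $L$ has no zeros, the subsequential limit of $\mathbf E_ne^{z\xi}$ has none by Hurwitz's theorem. By Hadamard's theorem it equals $e^{z^2/2}$, so the subsequence is flat. ∎

### S3 The Zero-Free Case

**Lemma 4.** *Suppose that $L$ has no zeros. There is $\kappa_1>0$ such that every flat sequence satisfies*
$$\limsup_n\int A(f_{\theta_n}^2)\,dy\le-\kappa_1 .$$

*Proof.* Let $P_n(\tau)=|\mathbf E_ne^{i\tau\xi}|^2=|\hat f_{\theta_n}(\tau/\sigma_n)|^2$.

*Step 1: local shape.* Suppose that $P_n(\tau_n)\ge\delta$. We claim that, along a subsequence,
$$P_n(\tau_n+\tau)\to\rho e^{-a(\tau-\tau_0)^2},\qquad\text{with }\ \delta\le\rho\le1,\quad\rho^2\le a\le1, \tag{9}$$
locally uniformly together with all derivatives.

The functions $\mathbf E_ne^{(z+i\tau_n)\xi}$ are zero-free and bounded in modulus by $e^{K_n(\operatorname{Re}z)}$. A subsequence converges to an entire function $\varphi$ with $|\varphi(0)|^2\ge\delta$ and $|\varphi(z)|\le e^{(\operatorname{Re}z)^2/2}$. By the theorems of Hurwitz and Hadamard, $\varphi=e^h$ with $h$ of degree at most two. Put $a=\operatorname{Re}h''$. The bound on the real axis gives $a\le1$.

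Multiply the law of $\xi$ by $e^{i\tau_n\xi}$. Along a further subsequence, these complex measures converge weakly. The limit has a density whose modulus is at most the standard normal density, and its Fourier transform is $\varphi(i\tau)$. Plancherel's theorem gives $\int|\varphi(i\tau)|^2d\tau\le\sqrt\pi$. Thus $a>0$, the limit has the form (9), and $\rho\sqrt{\pi/a}\le\sqrt\pi$. The bounds on $\rho$ follow from $P_n\le1$ and $P_n(\tau_n)\ge\delta$. This proves the claim.

Since $\rho e^{-a\tau_0^2}\ge\delta$, we also have $|\tau_0|\le T_0:=\delta^{-1}\sqrt{\log(1/\delta)}$.

*Step 2: contribution of one peak.* Choose $\kappa\in(0,\kappa_0]$ such that $s^{-1/2}\eta\le-4\kappa$ on $[\delta,7/8]$. Put $A_\kappa(t)=A(t)+\kappa t$. For a limit in (9), the mass $w=\rho\sqrt{\pi/a}$ lies in $[\rho\sqrt\pi,\sqrt\pi]$. By (4),
$$\int A_\kappa(\rho e^{-a\tau^2})\,d\tau=w\big(s^{-1/2}\ell_\alpha(\rho)+\kappa\big)\le\sqrt\pi\big(s^{-1/2}\eta(\rho)+\kappa\big).$$
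This is always at most $\sqrt\pi\kappa$, and it is at most $-3\sqrt\pi\kappa$ if $\rho\le7/8$. Fix $T>T_0+1$ so large that the part of the integral over $|\tau|>T$ has absolute value at most $\sqrt\pi\kappa/2$, for all $\rho$ and $a$ allowed in (9).

A *peak* is a local maximum of $P_n$ of height at least $\delta$. It is *high* if its height exceeds $7/8$, and *low* otherwise. There are finitely many peaks, since $P_n$ is real analytic and vanishes at infinity. For all large $n$:

- Every point with $P_n\ge\delta$ is within distance $T$ of a peak.
- Distinct peaks are more than $2T$ apart.
- The integral of $A_\kappa(P_n)$ over the interval of radius $T$ about a peak is at most $2\sqrt\pi\kappa$. For a low peak it is at most $-2\sqrt\pi\kappa$.

To see this, apply (9) to a sequence of counterexamples. On each fixed interval, $\log P_n(\tau_n+\cdot)$ is eventually strictly concave. On an interval containing $\tau_0$ in its interior, it therefore has exactly one local maximum, which tends to $\tau_0$. This gives the first two statements. If $\tau_n$ is a peak, then $\tau_0=0$, and the displayed estimate gives the third.

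*Step 3: counting peaks.* Let $\xi'$ be an independent copy of $\xi$. Since
$$2(1-P_n(\tau))=\mathbf E|1-e^{i\tau(\xi-\xi')}|^2,$$
the function $\sqrt{1-P_n}$ is subadditive. So $P_n\ge1/2>\delta$ at the sum of any two high peaks.

Let $t_1<\dots<t_j$ be the high peaks. The $2j-1$ points
$$t_1+t_1<t_1+t_2<\dots<t_1+t_j<t_2+t_j<\dots<t_j+t_j$$
are more than $2T$ apart, and each is within $T$ of a peak. Thus there are at least $2j-1$ peaks, of which at least $j-1$ are low.

Outside the intervals about the peaks, $P_n<\delta$ and so $A_\kappa(P_n)\le0$. Consequently,
$$\int A_\kappa(P_n)\,d\tau\le2\sqrt\pi\kappa\,\{j-(j-1)\}=2\sqrt\pi\kappa .$$
Substitute $\tau=\sigma_nt$ and apply Lemma 2. This gives
$$\int A(f_{\theta_n}^2)\,dy\le-\kappa\int f_{\theta_n}^2\,dy+O(\sigma_n^{-1}),$$
so we may take $\kappa_1=\kappa c_1$. ∎

**Proposition 1.** *If $L$ has no zeros, the family is Gaussian.*

*Proof.* If $V$ is bounded, then $|L(z)|\le L(\operatorname{Re}z)\le e^{C(1+|z|^2)}$, and Hadamard's theorem proves the result. Suppose instead that $V$ is unbounded, and take a flat sequence from Lemma 3.

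Put $\Psi(t)=A(t^2)-\sqrt2A(t)$. By (4) and (6), every $F\ge0$ satisfies
$$\int\Psi(Fe^{-x^2/2})\,dx=\sqrt{\pi/s}\,\{\eta(F^2)-2\eta(F)\}\ge0. \tag{10}$$
By (5), for $0\le r\le e^2$,
$$|\Psi(rt)|\le C\,\Omega(rt)\le C'\sqrt r\,\Omega(t). \tag{11}$$
Equation (5) also gives $|\Psi(rt)-\Psi(t)|\le\epsilon(r)\Omega(t)$, where $\epsilon(r)\to0$ as $r\to1$.

Define
$$v_n(x,y)=f_{\theta_n}(y)e^{\xi^2/2}\,e^{-(x-\xi)^2/2}=e^{K_n(x)-x^2/2}f_{\theta_n+x/\sigma_n}(y).$$
The factor $e^{K_n(x)-x^2/2}$ tends to one locally uniformly. Fix an integer $W\ge1$. By (3) and Lemmas 2 and 4, for large $n$ and all $|x|\le W+2$,
$$\int\Psi(v_n(x,y))\,dy\le-\kappa_1/2,\qquad\int\Omega(v_n(x,y))\,dy\le C_1, \tag{12}$$
where $C_1$ does not depend on $W$. The bounds are uniform in $x$ because bounded shifts of a flat sequence are flat.

Let $I_1$ be the integral of $\Psi(v_n)\,dx\,dy$ over $\{|x|\le W\}$, and let $I_2$ be its integral over $\{|\xi|\le W\}$. Then $I_1\le-\kappa_1W$ by (12), and $I_2\ge0$ by (10). We bound the integral of $|\Psi(v_n)|$ over the symmetric difference of the two regions. Together with (12), these bounds also justify the use of Fubini's theorem.

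If $|x|\le W<\xi$, then $v_n(x,y)=r\,v_n(x+2,y)$ with
$$r=e^{2-2(\xi-x)}\le e^{2-2(W-x)}.$$
By (11) and (12), this region contributes at most $CC_1\int_{-W}^We^{-(W-x)}dx\le CC_1$. The region $|x|\le W$, $\xi<-W$ is symmetric.

If $x>W$ and $\xi\in[j,j+1]$ for an integer $-W\le j<W$, then $v_n(x,y)=r\,v_n(j,y)$ with
$$r\le e^{1/2}e^{-(x-j-1)^2/2}.$$
These regions contribute at most
$$CC_1\sum_{j<W}\int_W^\infty e^{-(x-j-1)^2/4}\,dx,$$
which is finite and independent of $W$. The region $x<-W$, $|\xi|\le W$ is symmetric.

Thus $\kappa_1W\le I_2-I_1\le C''$, with $C''$ independent of $W$. This is false for large $W$. ∎

### S4 Integer Orders

**Proposition 2.** *If $\alpha$ is a positive integer, the family is Gaussian.*

*Proof.* The identity $L_s=ZL^s$ says that $f_\theta^s/Z$ is the density of the mean of $s$ independent observations from $f_\theta$. Hence
$$f_\theta(y)^s=\sqrt s\,f_\theta^{*s}(sy) \tag{13}$$
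almost everywhere. The right side is continuous and at most $\sqrt s\|f_\theta\|_2^2\le\sqrt s$. We may therefore take $d$ continuous. Then (13) holds everywhere, and the $f_\theta$ are uniformly bounded.

By (13), the open set $\{d>0\}$ is closed under means of $s$ points, so it is an interval. Since $\inf V>0$, it is unbounded on both sides. Thus $d>0$ on $\mathbb R$.

*Step 1: a lower bound on the densities.* Take a tame sequence, and pass to a subsequence along which $\xi$ converges in law to $\nu$. The density of the sample mean is $f_{\theta_n}^s/Z\le Cf_{\theta_n}$. In the limit, the law of the mean of $s$ observations from $\nu$ is at most $C\nu$. The support of $\nu$ is therefore closed under means of $s$ points, so it is an interval. Since $\nu$ has mean zero and variance one, the support contains $[-2r,2r]$ for some $r>0$.

Let $y_n$ minimize $f_{\theta_n}$ on $\{|\xi|\le r\}$, and let $x_n$ be its standardized position. We may assume that $x_n\to x\in[-r,r]$. Let $S_n$ be the sum of $s-1$ independent copies of $\xi$. Equation (13) gives
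$$f_{\theta_n}(y_n)^s\ge\sqrt s\,f_{\theta_n}(y_n)\,\mathbf P(|sx_n-S_n|<r).$$
The limiting law of $S_n$ has a neighborhood of $(s-1)x$ in its support. So the last probability has a positive lower limit. Hence, along the subsequence,
$$f_{\theta_n}\ge c>0\quad\text{on }\{|y-b'(\theta_n)|\le r\sigma_n\}. \tag{14}$$

Integrating (14) gives $2cr\sigma_n\le1$. By Lemma 3, $V$ is bounded. Since also $\inf V>0$, every sequence is tame, and (14) implies $\inf_\theta f_\theta(b'(\theta))>0$.

Let $b^*$ be the Legendre transform of $b$. The map $b'$ is a bijection of $\mathbb R$, and
$$\log f_\theta(y)=\log d(y)+b^*(y)\qquad\text{at }y=b'(\theta).$$
Thus $\log d+b^*$ is bounded. Also, $(b^*)''(y)=1/V(\theta)$ is bounded.

*Step 2: rigidity.* Put $u(y)=d(y)e^{\pi y^2}$ and $\psi=\log u$. By Step 1, $\psi$ is a bounded function plus a function with bounded second derivative.

Let $G_1,\dots,G_s$ be independent with density $e^{-\pi y^2}$, and put $\zeta_i=G_i-\bar G$. This density also satisfies (13). Dividing the two equations gives
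$$u(y)^s=\mathbf E\prod_{i=1}^su(y+\zeta_i). \tag{15}$$
Jensen's inequality and the arithmetic–geometric mean inequality yield
$$\psi(y)\ge\mathbf E\,\psi(y+\zeta_1),\qquad u(y)^s\le\mathbf E\,u(y+\zeta_1)^s. \tag{16}$$

The kernel $\omega(x)=\mathbf E(\zeta_1-|x|)_+$ is positive and even, with Gaussian tails. Its distributional second derivative is the law of $\zeta_1$ minus the unit mass at zero. By (16), $\psi*\omega$ is concave. Moreover, $\psi-(\psi*\omega)/\int\omega$ is bounded. So $\psi$ is bounded above by an affine function.

Since $\sum_i\zeta_i=0$, subtracting an affine function from $\psi$ preserves (15). We may thus assume that $u$ is bounded. Then $u^s*\omega$ is bounded, and convex by (16), so it is constant. The second inequality in (16) is therefore an equality for every $y$.

The equality case of the arithmetic–geometric mean inequality gives $u(y+\zeta_1)=u(y+\zeta_2)$ almost surely. Every point $(t,-t)$ lies in the support of $(\zeta_1,\zeta_2)$, and $u$ is continuous. So $u(y+t)=u(y-t)$ for all $y$ and $t$, and $u$ is constant. The original $\psi$ was therefore affine, and $d$ is normal. ∎

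### S5 Proof of Theorem 1

A Gaussian family is a location family, so $J_\alpha$ is constant. Conversely, suppose that $J_\alpha$ is constant and that the family is not Gaussian. By Lemmas 1 and 2, $\lambda$ is Lebesgue measure and $\inf V>0$. By Proposition 1, $L$ has a zero. Lemma 1 then shows that $\alpha>0$ and that $j\alpha$ is an integer for the multiplicity $j$ of every zero. By Proposition 2, $\alpha$ is not an integer. Hence $\alpha$ is exceptional. ∎

### S6 Proof of Theorem 2

Write $\theta=\langle\mathcal X,\mathcal B\rangle$ and define
$$D_\alpha(\mathcal B)=\mathbf E[\theta J_\alpha'(\theta)].$$
Since $\mathcal X$ is bounded, $D_{\alpha_*}([[\boldsymbol U_1,\dots,\boldsymbol U_m]])$ is real analytic in the factor matrices.

Let $X_e$ be the nonnegative entry, and let $\mathcal E$ be the rank-one tensor with $\langle\mathcal X,\mathcal E\rangle=X_e$. For small $t$,
$$D_{\alpha_*}(t\mathcal E)=\sum_{j\ge1}\frac{J_{\alpha_*}^{(j)}(0)\,\mathbf EX_e^j}{(j-1)!}\,t^j .$$
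All the moments are positive. By Theorem 1, some $J_{\alpha_*}^{(j)}(0)$ is nonzero. The analytic function is therefore not identically zero, so it vanishes only on a null set.

Fix factor matrices outside this set. By (2) and dominated convergence, $D_\alpha(\mathcal B_0)$ is continuous in $\alpha\ge0$. So there are a compact neighborhood $\mathcal A\subset[0,\bar\alpha]$ of $\alpha_*$ and a constant $c'>0$ such that $|D_\alpha(\mathcal B_0)|/s\ge c'$ on $\mathcal A$.

Put
$$g_\alpha(\mathcal B;\mathcal X,y)=\theta f_\theta(y)^\alpha(y-b'(\theta)),$$
and let $G_N(\alpha,\mathcal B)$ be its sample mean. Stationarity means that $G_N(\alpha,\hat{\mathcal B})=0$. By (2),
$$|\mathbf EG_N(\alpha,\mathcal B_0)|=\frac\alpha s|D_\alpha(\mathcal B_0)|\ge c'\alpha\qquad(\alpha\in\mathcal A).$$

For $\|\mathcal B-\mathcal B_0\|\le1$, the predictor $\theta$ stays in a compact set, and $f_\theta(y)\le Ce^{C|y|}$. After enlarging $C$, we have, uniformly for $\alpha\le\bar\alpha$,
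$$|g_\alpha|+\|\nabla_{\mathcal B}g_\alpha\|\le Ce^{C|y|},\qquad|\partial_\alpha g_\alpha|\le Ce^{C|y|}(1+|\log d(y)|).$$
Both bounds are square integrable by Section 2.

Let $S_N(\alpha)=G_N(\alpha,\mathcal B_0)-\mathbf EG_N(\alpha,\mathcal B_0)$. Then
$$\mathbf E\sup_{\alpha\le\bar\alpha}|S_N(\alpha)|\le\mathbf E|S_N(0)|+\int_0^{\bar\alpha}\mathbf E|S_N'(\alpha)|\,d\alpha=O(N^{-1/2}).$$
On the unit ball about $\mathcal B_0$, the function $G_N(\alpha,\cdot)$ is Lipschitz with constant $\Lambda_N=N^{-1}\sum_iCe^{C|y_i|}$. This constant converges almost surely to some $\Lambda\in(0,\infty)$. When $\Lambda_N\le2\Lambda$, every stationary point with $\alpha\in\mathcal A$ therefore satisfies
$$\|\hat{\mathcal B}-\mathcal B_0\|\ge\min\Big\{1,\ \frac{c'\alpha-\sup_{\alpha'\le\bar\alpha}|S_N(\alpha')|}{2\Lambda}\Big\}.$$
The theorem follows with $c=\min\{1/\bar\alpha,\ c'/(2\Lambda)\}$ and
$$\Delta_N=\frac{\sup_{\alpha\le\bar\alpha}|S_N(\alpha)|}{2\Lambda}+\mathbf 1\{\Lambda_N>2\Lambda\}.\qquad∎$$
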